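# A sharp battery loss threshold for semidefinite relaxations in the sampled speed control of series hybrid vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract—** For a series hybrid vehicle whose speed is a decision variable, Murgovski et al. proposed a second-order cone relaxation, together with an exactness condition that bounds battery dissipation by auxiliary and idling power. We show that, for the sampled problem, this bound cannot be raised by any factor greater than one, even by changing the relaxation. For suitable vehicles arbitrarily close above the bound, there is a road of 45 samples on which no semidefinite relaxation, of any size, is exact for all position-dependent fuel prices near the uniform one. With the uniform price, the problem is weakly NP-hard for one fixed vehicle. The roads have narrow, position-dependent speed limits and a prescribed engine on/off schedule. We also show that the original condition needs a proviso on the generator power limit.

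## I. INTRODUCTION

Convex relaxation is a standard way of planning the speed and energy use of electrified vehicles. It has been applied to hybrid road vehicles [1], [2], racing vehicles [3], trains [4], [5] and ships [6]. When a relaxation is exact, a conic solver returns a certified global optimum.

For a series hybrid with quadratic battery losses, Murgovski et al. [1] observed that exactness is in doubt when speed is optimized, in the so-called forward simulation approach. The relaxed problem can overstate the time spent on a piece of road and thereby understate the battery loss. Their Proposition 2 excludes this through a bound on battery dissipation. Later work gives sufficient conditions for other models, including a dissipation condition for ships [6] and a framework for power networks [7]. These results leave open whether a better relaxation, with more variables, valid inequalities or semidefinite constraints, could tolerate larger losses.

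This paper shows that the bound in [1] cannot be improved by any constant factor. For vehicles just above it that satisfy two mild inequalities and have sufficiently large component ratings, we prove two results on the sampled problem.

- On one fixed road, every semidefinite relaxation is inexact for some position-dependent fuel prices arbitrarily close to uniform (Proposition 2). No complexity assumption is needed.
- With the uniform price, which is the objective of [1], the problem is weakly NP-hard (Proposition 3). The route and engine schedule are prescribed, and the travel time constraint is inactive.

Both constructions use position-dependent speed intervals that are narrow or single points. They concern exactness, and do not assert a large fuel gap.

To our knowledge, these are the first such results for this problem. Routing of hybrid vehicles generalizes the NP-hard constrained shortest path problem [8], but involves discrete choices that are absent here. The sum-of-squares obstruction that we use is due to Scheiderer [9]. We follow its elementary treatment by Fawzi [10], which builds on [11], and combine it with the knapsack functional of Grigoriev [12] and Laurent [13]. Related separable polynomials are studied in [14]. The new step is to realize this obstruction with an arbitrarily small excess of battery loss and an arbitrarily small change of objective.

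## II. VEHICLE MODEL AND OPTIMIZATION OBJECTIVE

### A. The sampled problem

We take the problem of [1, Section IV-B], with constant reference speed $v_r$ and symmetric power limits. As in [1], it is discretized by the Euler method, with sampling distance $\Delta$ and samples $k=0,\dots,N-1$.

Let $e_k=(v_k/v_r)^2$. All forces are multiplied by $v_r$, so that they have units of power. We write $q_k$ for the battery charging force, $u_k$ for the force of the electric machine (EM), and $G_k$ for that of the engine generator unit (EGU). A *road* specifies the load $r_k\in\mathbb R$ due to gradient and rolling resistance, a closed interval $I_k\subset(0,3)$ for $e_k$, and the engine state $\sigma_k\in\{0,1\}$.

In terms of the parameters of [1], put
$$\mu=\frac{mv_r^3}{2\Delta},\qquad \gamma=1-\frac{\rho_ac_dA_f\Delta}{m}\in(0,1],\qquad \rho=\frac R{U^2},\qquad P_0=\frac{a_0}{a_1}\ge 0 .$$
These describe inertia, drag, battery loss and engine idling. The auxiliary power is $P_A\ge0$, and the battery power limits are $\pm P$. The linearization of power limits in [1] multiplies each by $\theta(e)=(3-e)/2$. The EM consumes
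$$M(u)=\beta+\max\{\eta_-u,\eta_+u\},\qquad \beta\ge0,\quad 0<\eta_-<1<\eta_+ .$$

With $f_k$ the scaled fuel use and $w_k$ its price, the problem is to find $J^*(w)=\min w^Tf$ subject to
$$f_k=G_k+\sigma_kP_0y_k, \tag{1a}$$
$$G_k\ge q_k+\rho q_k^2/y_k+P_Ay_k+M(u_k), \tag{1b}$$
$$u_k\ge\mu(e_{k+1}-\gamma e_k)+r_k, \tag{1c}$$
$$|q_k|\le P\theta(e_k),\qquad 0\le G_k\le\sigma_kP_{G\max}\theta(e_k), \tag{1d}$$
$$\textstyle\sum_kq_k=0,\qquad e_0=e_N=1,\qquad e_k\in I_k, \tag{1e}$$
$$|u_k|\le P_{M\max}\theta(e_k),\qquad |q_0+\dots+q_k|\le Q_{\max},\qquad \textstyle\sum_ke_k^{-1/2}\le T, \tag{1f}$$
$$y_k=e_k^{-1/2}. \tag{1g}$$
The slack in (1c) is the braking force. The uniform price $w=\mathbf 1$ gives the objective of [1], up to a positive factor and an additive constant. We will use the inequality $\sqrt e\,\theta(e)\le1$.

### B. Relaxation below the threshold

The relaxation of [1] replaces (1g) by $y_k\ge e_k^{-1/2}$, which gives a second-order cone program. The sufficient condition stated there is
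$$\rho P^2\le P_A+\sigma_kP_0\quad\text{for all }k. \tag{2}$$

Call the EGU limit *redundant* if the right side of (1b), under (1g), is at most $P_{G\max}\theta(e_k)$ for all $e_k,q_k,u_k$ within their limits. The next statement is essentially [1, Proposition 2], with prices and a proviso added. Section V shows that the proviso cannot be dropped.

**Proposition 1.** *Suppose that (2) holds, and that either $\rho P^2\le P_A$ or the EGU limit is redundant. Then the relaxation of [1] has optimal value $J^*(w)$ for every $w\ge0$.*

*Proof.* Take a relaxed feasible point and lower each $y_k$ to $e_k^{-1/2}$. Since $q_k^2e_k\le P^2$, the function $by+\rho q_k^2/y$ is nondecreasing on $y\ge e_k^{-1/2}$ whenever $b\ge\rho P^2$.

If $\rho P^2\le P_A$, then (1b) remains valid with the same $G_k$. Otherwise all $\sigma_k=1$, and we reset $G_k$ to the positive part of the right side of (1b). This is feasible by redundancy, and we apply the monotonicity with $b=P_A+P_0$. In neither case does $f_k$ increase. $\square$

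A *semidefinite relaxation* of (1) is any set
$$C=\{f\in\mathbb R^N:\ L(f,\xi)\succeq0\text{ for some }\xi\}$$
that contains all feasible fuel vectors, where $L$ is an affine function with values in symmetric matrices. It is *exact at $w$* if $\inf_{f\in C}w^Tf=J^*(w)$. The size and coefficients of $L$ may depend arbitrarily on the vehicle and the road, but not on $w$. This covers linear and second-order cone relaxations, and each fixed order of a moment hierarchy.

For a single $w$, the cut $w^Tf\ge J^*(w)$ is trivially exact. We therefore ask for exactness on some neighborhood of $\mathbf 1$, however small. Such prices can be read as slight variations of engine efficiency along the road.

## III. A ROAD SECTION WITH QUARTIC COST

Define
$$c=P_A+P_0,\qquad \kappa=\rho P^2/c .$$
With the engine on, (2) reads $\kappa\le1$. From now on we fix vehicle parameters satisfying
$$0<2c<P,\qquad \eta_-<\gamma^3\eta_+, \tag{3}$$
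and take $\rho$ such that $\kappa$ is slightly above one and $2\rho P<1$. The second inequality in (3) holds for every sufficiently short sampling distance.

### A. Road data

A *section* has nine samples $i=0,\dots,8$. Its parameters are $\bar e=(\bar e_1,\bar e_2,\bar e_3)$ and $\omega>0$. Put $\bar e_0=\bar e_4=\dots=\bar e_9=1$. Let $I_i=[\bar e_i-\omega,\bar e_i+\omega]$ for $i=1,2,3$, and $I_i=\{1\}$ otherwise. We always keep $I_i\subset[1/2,3/2]$ and $\mu\omega\le P/2$.

The engine is on for $i\le3$ and off for $i\ge4$. The road loads are
$$r_i=\bar u_i-\mu(\bar e_{i+1}-\gamma\bar e_i),$$
where $(\bar u_0,\dots,\bar u_3)=(-P/2,0,0,P/2)$ and, for $i\ge4$,
$$\bar u_i=M^{-1}(d-\rho d^2-P_A),\qquad d=\frac P5\sum_{l=0}^3\theta(\bar e_l)\in(0,P).$$

Write $\gamma_i=\gamma^{i-1}$ and $\Gamma=1+\gamma+\gamma^2$. For $|x|\le\omega$, define the *coasting trajectory* by
$$\begin{aligned}
&e_i=\bar e_i+\gamma_ix\quad(i=1,2,3),\\
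&u_0=-P/2+\mu x,\qquad u_3=P/2-\mu\gamma^3x,\qquad u_i=\bar u_i\ \text{ otherwise},\\
&q_i=P\theta(e_i)\quad(i\le3),\qquad q_i=-d\quad(i\ge4),
\end{aligned} \tag{4}$$
with equality in (1b). The vehicle brakes electrically, coasts for two samples and then applies traction, while the battery charges at its limit. It then drives five samples on the battery.

This trajectory satisfies (1c) with equality. It has $G_i>0$ for $i\le3$ and $G_i=0$ for $i\ge4$. Its net charge is $-P\Gamma x/2$. For $i\le3$ its fuel use is $f_i(x)=g(e_i)+M(u_i)$, where $M(u_i)$ is affine in $x$ and
$$g(e)=P\theta(e)+c\left(\kappa\,\theta(e)^2e^{1/2}+e^{-1/2}\right).$$
Differentiation gives
$$g''(e)=\frac{3c}{16}\,e^{-5/2}\left[\kappa(e-1)^2(5e+4)-4(\kappa-1)\right]. \tag{5}$$
Thus $g$ acquires a short concave interval around $e=1$ exactly when $\kappa$ passes one.

Our roads consist of $n$ sections with a common $\omega\le1/n$. We take $Q_{\max}\ge7P$ and $T\ge2N$. We take $P_{M\max}$ large enough for all trajectories (4), and then $P_{G\max}$ large enough to be redundant. The three component ratings do not depend on $n$. A sequence of coasting trajectories is then feasible if and only if $\sum_jx_j=0$.

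### B. Tuning the section

For a constant $\lambda$, which acts as the price of battery energy, let
$$\Psi(x)=\Psi(x;\bar e,w)=\sum_{i=0}^3w_if_i(x)+\frac{\lambda P\Gamma}2\,x .$$
Primes denote derivatives in $x$.

**Lemma 1.** *Under (3) there is $\kappa_0>1$ such that, for each $\kappa\in(1,\kappa_0)$, we have $2\rho P<1$ and there exist $e^*\in(1/2,3/2)^3$, $\lambda$ and $A>0$ with the following properties at $(x,\bar e,w)=(0,e^*,\mathbf 1)$.*

*(a) $\Psi'=\Psi''=\Psi'''=0$ and $\Psi''''=24A$.*

*(b) The matrices $\partial(\Psi',\Psi'',\Psi''')/\partial\bar e$ and $\partial(\Psi',\Psi'',\Psi''',\Psi'''')/\partial(w_0,\dots,w_3)$ are invertible.*

*(c) $\lambda>1+2\rho P$. Moreover, with $h_i=g'(e_i^*)+\lambda P/2$, the numbers $p_2=\gamma\eta_+-h_3/\mu$ and $p_1=\gamma p_2-h_2/\mu$ lie in $(\eta_-,\eta_+)$.*

*If the vehicle parameters are rational, then $e^*$, $\lambda$ and $A$ are algebraic.*

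*Proof.* *1) Higher derivatives:* Write $\kappa=1+9\delta^2/4$. By (5),
$$g''(1+\delta\tau)=\frac{27c}{16}\,\delta^2\varphi(\tau,\delta),\qquad \varphi=(1+\delta\tau)^{-5/2}\left[\kappa\tau^2\left(1+\tfrac59\delta\tau\right)-1\right].$$
The function $\varphi$ is analytic near $\delta=0$, and $\varphi(\tau,0)=\tau^2-1$. For $l\ge2$ we have $\Psi^{(l)}(0)=\sum_{i=1}^3\gamma_i^lg^{(l)}(e_i^*)$.

Put $e_i^*=1+\delta\tau_i$ with $\tau_2=0$. For $\delta>0$, the conditions $\Psi''=\Psi'''=0$ become
$$\sum_{i=1}^3\gamma_i^2\varphi(\tau_i,\delta)=0,\qquad \sum_{i=1}^3\gamma_i^3\varphi_\tau(\tau_i,\delta)=0 .$$
At $\delta=0$ these read
$$\tau_1^2+\gamma^4\tau_3^2=1+\gamma^2+\gamma^4,\qquad 2\tau_1+2\gamma^6\tau_3=0 .$$
They have a solution with $\tau_1<0<\tau_3$, at which the Jacobian determinant is $4\gamma^4(\gamma^2\tau_1-\tau_3)\ne0$. The implicit function theorem continues this solution to small $\delta>0$. Since $\varphi_{\tau\tau}(\tau,0)=2$, we also obtain $24A:=\Psi''''(0)>0$.

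*2) Invertibility:* Let
$$b_i=\left(\gamma_i^2g''(e_i^*),\ \gamma_i^3g'''(e_i^*),\ \gamma_i^4g''''(e_i^*)\right),\qquad i=1,2,3 .$$
Their sum is $(0,0,24A)$. Divide the first two coordinates by $27c\delta^2/16$ and $27c\delta/16$, respectively. For $b_2$ and $b_3$, these coordinates tend to
$$(-\gamma^2,0)\quad\text{and}\quad(\gamma^4(\tau_3^2-1),\,2\gamma^6\tau_3),$$
which are independent. Hence $b_1,b_2,b_3$ span $\mathbb R^3$ for small $\delta>0$.

The first matrix in (b) has columns $b_i/\gamma_i$. The second has columns $(\mu\eta_-,0,0,0)$ and $(f_i'(0),b_i)$. Both are therefore invertible.

*3) First derivative:* Define $\lambda$ by $\Psi'(0)=0$, that is,
$$\sum_{i=1}^3\gamma_ih_i=\mu(\gamma^3\eta_+-\eta_-).$$
As $\delta\to0$, each $g'(e_i^*)$ tends to $-P/2-c$. Thus each $h_i$ tends to $h=\mu(\gamma^3\eta_+-\eta_-)/\Gamma$, which is positive by (3). Also $\lambda-(1+2\rho P)\to2h/P>0$.

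Set $p_3=\eta_+$ and $p_0=\gamma p_1-h_1/\mu$. The equation for $\lambda$ says that $p_0=\eta_-$. For small $\delta$ all $h_i$ are positive, so $p_i=(p_{i-1}+h_i/\mu)/\gamma>p_{i-1}$. This proves (c).

For rational parameters, $(e_1^*,e_3^*)$ is an isolated solution of a semialgebraic system over $\mathbb Q$. It is therefore algebraic, as are $\lambda$ and $A$. $\square$

### C. Reduction to one variable per section

Fix $\kappa\in(1,\kappa_0)$, and $e^*,\lambda,A$ as in Lemma 1. Next we show that no feasible trajectory improves on the best sequence of coasting trajectories.

**Lemma 2.** *There is $\omega_0\in(0,1/5]$, independent of $n$, with the following property. Consider $n$ sections with $\|\bar e^j-e^*\|_\infty\le\omega_0$ and $\omega\le\min\{\omega_0,1/n\}$, and prices with $\|w-\mathbf 1\|_\infty\le\omega_0$. Let $\Psi_j$ be the function $\Psi$ of section $j$. Then $\Psi_j''''\ge12A$ on $[-\omega,\omega]$, and*
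$$J^*(w)=\min\Big\{\sum_{j=1}^n\Psi_j(x_j):\ |x_j|\le\omega,\ \sum_{j=1}^nx_j=0\Big\}. \tag{6}$$

*Proof.* The bound on $\Psi_j''''$ follows by continuity. The coasting trajectories give "$\le$" in (6). For the converse, take any feasible trajectory.

*1) Deviation from coasting:* In one section, set
$$x=e_1-\bar e_1,\qquad \zeta_i=(e_{i+1}-\bar e_{i+1})-\gamma(e_i-\bar e_i)\quad(i=1,2).$$
Let $s_i=P\theta(e_i)-q_i\ge0$ for $i\le3$, and $s_i=-d-q_i$ for $i\ge4$.

For $i\ge4$ we have $G_i=0$ and $u_i\ge\bar u_i$, so (1b) gives $q_i+\rho q_i^2\le-d+\rho d^2$. Since $q+\rho q^2$ is strictly increasing on $[-P,P]$, these $s_i$ are also nonnegative.

The net charge of the section is
$$Q=-\frac P2\sum_{i=1}^3(e_i-\bar e_i)-\sum_{i=0}^8s_i .$$
The first sum equals $\Gamma x+(1+\gamma)\zeta_1+\zeta_2$. Hence
$$\left|Q+\tfrac12P\Gamma x\right|\le D:=P(|\zeta_1|+|\zeta_2|)+\sum_{i=0}^8s_i. \tag{7}$$

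*2) Cost of the deviation:* For $i\le3$, convexity in $q_i$ and $\sqrt e\,\theta(e)\le1$ give
$$f_i\ge g(e_i)+M(u_i)-(1+2\rho P)s_i .$$
Since $M$ is increasing, (1c) then yields
$$\begin{aligned}
\sum_{i=0}^8w_if_i-\lambda Q\ \ge\ &S(x,\zeta)+\mu\sum_{i=1}^2w_i\max\{\eta_-\zeta_i,\eta_+\zeta_i\}\\
&+\sum_{i=0}^3\big(\lambda-w_i(1+2\rho P)\big)s_i+\lambda\sum_{i=4}^8s_i,
\end{aligned}$$
where
$$\begin{aligned}
S(x,\zeta)={}&\sum_{i=0}^3w_i(g(e_i)+\beta)+\frac{\lambda P}2\sum_{i=1}^3(e_i-\bar e_i)\\
&+w_0\eta_-\left(\mu x-\tfrac P2\right)+w_3\eta_+\left(\tfrac P2-\mu\gamma(e_3-\bar e_3)\right).
\end{aligned}$$
The function $S$ is smooth, and $S(x,0)=\Psi(x)$. At $x=0$, $\zeta=0$, $\bar e=e^*$, $w=\mathbf 1$, we have $\partial S/\partial\zeta_i=-\mu p_i$.

By Lemma 1(c) and continuity, there is $\varepsilon>0$ such that, for all sufficiently small $\omega_0$,
$$\lambda-w_i(1+2\rho P)\ge\varepsilon\quad(i\le3),$$
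$$\mu w_i\eta_-+\varepsilon P\le-\frac{\partial S}{\partial\zeta_i}\le\mu w_i\eta_+-\varepsilon P\quad(i=1,2)$$
throughout $I_1\times I_2\times I_3$. The segment from $(x,0)$ to $(x,\zeta)$ stays in this box. The mean value theorem therefore gives
$$\sum_{i=0}^8w_if_i-\lambda Q\ge\Psi(x)+\varepsilon D. \tag{8}$$

*3) Restoring the charge balance:* Sum (8) over the sections. Using $\sum_jQ_j=0$ and (7), we obtain
$$w^Tf\ge\sum_j\Psi_j(x_j)+\tfrac12\varepsilon P\Gamma\,|X|,\qquad X=\sum_jx_j .$$
By Lemma 1(a), we may decrease $\omega_0$ so that $|\Psi_j'|\le\varepsilon P\Gamma/2$ on $[-\omega,\omega]$. Move the $x_j$ that have the sign of $X$ towards zero, by a total amount $|X|$. The resulting point is feasible in (6), and its value is at most $w^Tf$. $\square$

## IV. LIMITS OF RELAXATION ABOVE THE THRESHOLD

By Lemma 1(b), a small change of prices or road data splits the quartic minimum of $\Psi$ into two wells. The charge balance then couples the choices of well. The relevant polynomial, for positive integers $\alpha_j$, is
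$$\Pi_\alpha(z)=\sum_{j=1}^n(z_j^2-\alpha_j^2)^2\quad\text{on}\quad H_n=\Big\{z\in\mathbb R^n:\sum_jz_j=0\Big\}.$$
If no signed sum $\sum_j\pm\alpha_j$ vanishes, then $\sum_j\big||z_j|-\alpha_j\big|\ge1$ on $H_n$. In that case
$$\Pi_\alpha(z)\ge\sum_j(|z_j|-\alpha_j)^2\ge1/n. \tag{9}$$

### A. Sums of squares

The next two lemmas are forms of known results, from [9], [10] and [12], [13], respectively. We prove the versions that we need.

**Lemma 3.** *Let $C$ be a projection of the solution set of a linear matrix inequality. Let $F:\Omega\to C$ be semialgebraic, where $\Omega$ is a nonempty open subset of a Euclidean space. There is a dense set of points $x^0\in\Omega$ with the following property. If affine functions $\ell_t$ are nonnegative on $C$, and $\ell_t(F(x^0+tz))\to\pi(z)$ uniformly on bounded sets as $t\downarrow0$, then $\pi$ is a sum of squares of polynomials.*

*Proof.* After restricting the inequality to the affine hull of its solution set and removing the common kernel, $C$ is an affine image of a set $\{\xi:L(\xi)\succeq0\}$ with $L$ strictly feasible. Choose a semialgebraic preimage $\xi(x)$ of $F(x)$ in this set. Both steps are standard; see [10, proof of Theorem 7].

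If $\ell\ge0$ on $C$, semidefinite duality gives $Z\succeq0$ and $a\ge0$ with
$$\ell(F(x))=a+\langle Z,L(\xi(x))\rangle=a+\|Z^{1/2}L(\xi(x))^{1/2}\|_{\rm Frob}^2 .$$
Thus $\ell\circ F$ is a sum of squares from one finite-dimensional space $\mathcal U$, spanned by $1$ and the entries of $L(\xi(x))^{1/2}$. These functions are semialgebraic, and hence analytic on a dense open set [15]. Take $x^0$ in that set, and restrict $\mathcal U$ to a small ball around it.

Filter $\mathcal U$ by order of vanishing at $x^0$, and choose a basis $\phi_1,\dots,\phi_r$ adapted to this filtration. The lowest-degree Taylor parts $\pi_l$ of the $\phi_l$, of degrees $\nu_l$, are linearly independent. The vector
$$V_t(z)=\big(t^{-\nu_l}\phi_l(x^0+tz)\big)_l$$
converges to $V(z)=(\pi_l(z))_l$, uniformly on bounded sets.

Write $\ell_t(F(x^0+tz))=V_t^TZ_tV_t$ with $Z_t\succeq0$, and integrate over the unit ball. The left side stays bounded, while $\int V_tV_t^T\to\int VV^T\succ0$. Hence $Z_t$ is bounded as $t\downarrow0$. A limit point $Z_0\succeq0$ gives $\pi=V^TZ_0V$. $\square$

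**Lemma 4.** *For $a>0$, the polynomial $\sum_{j=1}^5(z_j^2-1)^2-a$ is not a sum of squares of polynomials on $H_5$.*

*Proof.* Otherwise it equals $\sum_l\pi_l^2+(\sum_jz_j)\pi_0$ on $\mathbb R^5$, where the squared polynomials have degree at most two and $\deg\pi_0\le3$.

Define a linear functional $\mathcal E$ on polynomials of degree at most four. First reduce modulo $z_j^2=1$. Then assign the values $1,0,-\frac14,0,\frac38$ to square-free monomials of degrees $0,1,2,3,4$.

This functional annihilates $(\sum_jz_j)\pi_0$. By symmetry and parity it suffices to check $\pi_0=z_1$ and $\pi_0=z_1z_2z_3$, which give $1-4\cdot\frac14=0$ and $-3\cdot\frac14+2\cdot\frac38=0$.

It is also nonnegative on squares. Its moment matrix on square-free monomials splits into an odd and an even block. With $\mathsf J$ an all-ones matrix, the odd block is $\frac54\mathsf I-\frac14\mathsf J\succeq0$. In the even block, the Schur complement of the constant entry is
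$$\tfrac58(\mathsf I-\mathsf T)+\tfrac5{16}\mathsf J .$$
Here $\mathsf T$ is the adjacency matrix on the ten index pairs, two pairs being adjacent when they share exactly one index. Its eigenvalues are $6$ on the constant vector, and $1$ and $-2$ on the orthogonal complement. The Schur complement therefore has eigenvalues $0$ and $15/8$.

Applying $\mathcal E$ to the assumed identity gives $-a\ge0$, a contradiction. $\square$

### B. Semidefinite relaxations

**Proposition 2.** *Let the vehicle satisfy (3) and $1<\kappa<\kappa_0$, with ratings and time limit as in Section III-A. There is a road with $N=45$ on which (1) is feasible and the following holds. For every semidefinite relaxation $C$ and every neighborhood $W$ of $\mathbf 1$, there is a nonempty open subset of $W$ on which $C$ is not exact. In particular, the convex hull of the feasible fuel vectors has no semidefinite representation.*

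*Proof.* Take five sections with $\bar e=e^*$ and $\omega=\omega_0$. Let
$$\Omega=\{x\in H_5:\|x\|_\infty<\omega_0\}.$$
For $x\in\Omega$, let $F(x)\in C$ be the fuel vector of the corresponding coasting trajectories. The map $F$ is semialgebraic, and $w^TF(x)=\sum_j\Psi_j(x_j)$. We may assume that $W$ is open and lies within the price range of Lemma 2. Suppose that $C$ is exact throughout $W$.

*1) Choice of prices:* By Lemma 1(a) and (b), for small $\hat x$ and $t$ the linear equations
$$(\Psi',\Psi'',\Psi''',\Psi'''')(\hat x)=(0,-4At^2,0,24A) \tag{10}$$
have a unique solution $(w_0,\dots,w_3)$. It is continuous in $(\hat x,t)$ and equals $\mathbf 1$ at $(0,0)$.

Choose $x^0$ as in Lemma 3, close to zero. Define $w^t$ by solving (10) with $\hat x=x_j^0$ in section $j$, and by giving the engine-off samples the price one. If $x^0$ is close enough to zero, then $w^t\in W$ for all small $t$.

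*2) The optimal value:* By (10) and Taylor's theorem,
$$\Phi_t(z):=\frac{(w^t)^T\big(F(x^0+tz)-F(x^0)\big)}{At^4}\ \longrightarrow\ \sum_{j=1}^5(z_j^4-2z_j^2),$$
uniformly on bounded subsets of $H_5$. Since $\Psi_j''''\ge12A$, we also have
$$\Phi_t(z)\ge\sum_j\left(\tfrac12z_j^4-2z_j^2\right)$$
whenever $x^0+tz$ is feasible in (6). As $\Phi_t(0)=0$, the minimizers $z$ stay in a fixed bounded set. The feasible sets for $z$ exhaust $H_5$ as $t\downarrow0$. Lemma 2 therefore gives
$$\frac{J^*(w^t)-(w^t)^TF(x^0)}{At^4}\longrightarrow a-5,\qquad a:=\min_{z\in H_5}\sum_j(z_j^2-1)^2 .$$
Five signs cannot sum to zero, so $a\ge1/5$ by (9).

*3) Contradiction:* By exactness, the affine function
$$\ell_t(f)=\frac{(w^t)^Tf-J^*(w^t)}{At^4}$$
is nonnegative on $C$. By the previous step,
$$\ell_t(F(x^0+tz))\longrightarrow\sum_j(z_j^2-1)^2-a$$
uniformly on bounded subsets of $H_5$. Lemma 3 makes this limit a sum of squares, contradicting Lemma 4.

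Hence some $w\in W$ and $f\in C$ satisfy $w^Tf<J^*(w)$. The feasible set of (1) is compact, so $J^*$ is continuous and the inequality persists near $w$. Finally, a semidefinite representation of the convex hull would be a relaxation that is exact at every price. $\square$

### C. Uniform fuel price

Varying the road instead of the prices gives a result for the objective of [1] itself.

**Proposition 3.** *Fix a vehicle as in Proposition 2, with rational parameters. Given a road with rational data and a rational number $K$, it is (weakly) NP-hard to decide whether $J^*(\mathbf 1)\le K$. This holds even when the time limit and the EGU limit are redundant.*

*Proof.* We reduce from PARTITION [16], which asks whether a signed sum of positive integers $\alpha_1,\dots,\alpha_n$ vanishes. Put
$$B=\max_j\alpha_j,\qquad t=\frac1{K_0n^2B^5},\qquad \omega=tB,$$
where $K_0$ is a large integer. Both $K_0$ and the constants in the $O$-terms depend only on the vehicle.

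By Lemma 1(b), there is a fixed algebraic vector $\chi$ with
$$\frac{\partial(\Psi',\Psi'',\Psi''')}{\partial\bar e}\,\chi=(0,-4A,0).$$
For section $j$, choose a rational $\bar e^j$ within $\omega^4$ of $e^*+t^2\alpha_j^2\chi$. The road data are rational and can be computed in polynomial time. At $x=0$ we have
$$\Psi_j'=O(\omega^4),\qquad \Psi_j''=-4At^2\alpha_j^2+O(\omega^4),$$
$$\Psi_j'''=O(\omega^4),\qquad \Psi_j''''=24A+O(\omega^2).$$
Consequently, for $|x|\le\omega$,
$$\Psi_j(x)=\Psi_j(0)-At^4\alpha_j^4+A(x^2-t^2\alpha_j^2)^2+O(\omega^5).$$

Let $J_0=\sum_j(\Psi_j(0)-At^4\alpha_j^4)$. Since $n\omega^5=t^4/(K_0n)$, Lemma 2 gives, for large $K_0$,
$$\left|\frac{J^*(\mathbf 1)-J_0}{At^4}-\min_{z\in H_n,\ \|z\|_\infty\le B}\Pi_\alpha(z)\right|\le\frac1{4n}.$$
The minimum is zero if a partition exists. Otherwise it is at least $1/n$, by (9). Any rational $K$ within $At^4/(8n)$ of $J_0+At^4/(2n)$ separates the two cases. Such a $K$ is computed by evaluating square roots and fixed algebraic numbers to polynomially many bits. $\square$

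### D. Sharpness of the threshold

Let $\bar\kappa>1$ be arbitrary. Choose rational parameters satisfying (3), with $P_A>0$ and $0<P_0<(\bar\kappa-1)P_A$. For rational $\kappa>1$ close enough to one, Propositions 2 and 3 apply, and
$$\rho P^2\le\bar\kappa P_A\le\bar\kappa(P_A+\sigma_kP_0)\quad\text{for all }k .$$
Thus Proposition 1 fails if its loss bounds are multiplied by any factor greater than one, and no other semidefinite relaxation restores it.

## V. NUMERICAL EXAMPLE

The proof of [1, Proposition 2] compares costs, but does not check that the EGU limit still holds after $y_k$ is lowered. The following example shows that (2) alone does not imply exactness.

Take $N=2$, $w=\mathbf 1$, $e_k=1$ and $\sigma_k=1$. With powers in kW, let
$$P=100,\qquad \rho=10^{-3},\qquad P_A=1,\qquad P_0=10,\qquad P_{G\max}=150 .$$
Choose the road loads so that equality in (1c) gives $M(u_0)=30$ and $M(u_1)=239$, and let (1f) be inactive. Condition (2) holds strictly, since $10<11$.

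Write $q_0=-q_1=q$. In (1), the EGU limit on the second sample requires $q-q^2/1000\ge90$, which forces $q=100$. Table I compares the resulting optimum with a feasible point of the relaxation. All entries are exact.

**TABLE I.** A relaxation gap under condition (2).

| | $q$ | $y_0$ | $y_1$ | $G_0$ | $G_1$ | Cost |
|---|---|---|---|---|---|---|
| Optimum of (1) | 100 | 1 | 1 | 141 | 150 | 311 |
| Relaxed feasible point | 99 | 1 | 1.125 | 139.801 | 149.837 | 310.888 |

With the EGU saturated, electrical energy is worth more than its direct fuel cost. The understated battery loss then outweighs the additional idling. By compactness, the gap persists when $I_1$ is a sufficiently small interval around one.

## VI. CONCLUSION

With a proviso on the EGU limit, the loss condition of [1] makes one second-order cone relaxation exact for all nonnegative fuel prices. For the sampled problem with position-dependent speed limits, the constant in this condition is the best possible. Any larger constant admits a road on which no semidefinite relaxation is exact throughout a neighborhood of the uniform price, and makes the uniform-price problem weakly NP-hard.

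For a given vehicle, the construction covers an interval of resistances just above the threshold. It does not exclude accurate approximations, or exactness on restricted classes of roads. Whether the threshold remains sharp for one wide speed interval along the whole road is left open.
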